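# No Reference Event Accelerates Linearized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearized Optimal Transport (LOT) compares collider events through their transport plans from a reference event. As a uniform grid reference is refined, it converges to a true metric. We show that no other choice of reference improves the worst-case rate of this convergence. For events in a rectangle, every reference with $M$ particles, whatever their positions and energies, misjudges the limiting distance between some pair of events by at least $cM^{-1/4}$. The grid attains this order. In a box of dimension $d\ge3$, the best possible error is $M^{-1/(2d)+o(1)}$. The number of coordinates does not force these rates: in the plane, there exists a Euclidean embedding of the same dimension with error $O(M^{-1/2}\log M)$.

## I. Introduction

How many particles does a reference event need? In the LOT framework of Wang et al. [1], an event is represented by the average destinations of the reference particles under an optimal transport plan. The size of the reference thus sets both the cost of each transport problem and the dimension of the resulting vectors.

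Cai, Cheng, Craig and Craig [2] brought this framework to collider physics, using a $15\times15$ grid as the reference. They proved that, as the grid is refined, LOT converges to the transport metric $W_{2,\mathcal R}$ based at the uniform measure $\mathcal R$. Their proof covers any sequence of references tending to $\mathcal R$, and gives no rate.

The limiting metric is now well understood. It dominates the 2-Wasserstein distance $W_2$ and is bounded by a multiple of a power of $W_2$. That power was raised from $2/15$ [3] to $1/6$ [4], to $1/4$ [5], and finally to the sharp value $1/3$ [6]. For discretized problems, Berman [7] and Li and Nochetto [8] bounded the error in the transport map by the square root of the mesh size, under regularity assumptions. Recent duality gap estimates [5, 9, 10] need no regularity of the target.

However, these results leave open what a well-designed reference could achieve. The known examples of instability [3, 6, 11, 12] use sources chosen by their authors, whereas here the reference is chosen first and the example must defeat it. There is also reason to expect a gain. For estimating the areas of convex sets, an $M$-point grid has error of order $M^{-1/2}$, while better point sets achieve $M^{-2/3}$ up to logarithms [13].

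In this paper, we prove that there is no such gain for LOT. Every planar reference with $M$ particles has worst-case error at least $cM^{-1/4}$. This includes random, low-discrepancy, quantized and learned references, with arbitrary energies. We know of no earlier lower bound of this order that holds for all references. Since the grid attains the bound, uniform accuracy $\varepsilon$ requires of order $\varepsilon^{-4}$ reference particles, and that many suffice.

The proof rests on a pinning effect. We split an event into a core and a halo, and translate the core slightly. A continuous reference responds by exchanging energy between the two parts, while a finite reference barely responds at all. To show this for an arbitrary point set, we adapt the coverings by Lipschitz graphs that Alberti, Csörnyei and Preiss used to study null sets [14].

Section II defines the error and states the bounds. Section III describes the events behind the lower bound. Section IV compares LOT with general Euclidean embeddings, and Section V concludes. All proofs are in the Appendix.

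## II. The Error of Linearized Optimal Transport

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a closed box, and let $\mathcal R$ be the uniform probability measure on it. The collider case is $d=2$. An *event* is a finitely supported probability measure on $\Omega$. Let $T^{\mathcal E}$ be the optimal map from $\mathcal R$ to $\mathcal E$ for the quadratic cost. It is the unique gradient of a convex function that pushes $\mathcal R$ to $\mathcal E$. The transport metric is

$$W_{2,\mathcal R}(\mathcal E,\tilde{\mathcal E})=\|T^{\mathcal E}-T^{\tilde{\mathcal E}}\|_{L^2(\mathcal R)} .$$

A *reference* is a probability measure $P=\sum_{i=1}^Mp_i\delta_{y_i}$, with $p_i>0$ and distinct $y_i$ anywhere in $\mathbb R^d$. A *solver* is any rule that selects, for each event $\mathcal E=\sum_jE_j\delta_{x_j}$, one optimal plan $r_{ij}$ from $P$ to $\mathcal E$. The LOT coordinates and distance are

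$$z^{\mathcal E}(y_i)=\frac1{p_i}\sum_jr_{ij}x_j,\qquad LOT_P(\mathcal E,\tilde{\mathcal E})=\|z^{\mathcal E}-z^{\tilde{\mathcal E}}\|_{L^2(P)} .$$

We measure the quality of a reference, together with its solver, by

$$\operatorname{err}(P)=\sup_{\mathcal E,\tilde{\mathcal E}}\big|LOT_P(\mathcal E,\tilde{\mathcal E})-W_{2,\mathcal R}(\mathcal E,\tilde{\mathcal E})\big| . \tag{1}$$

Our main result is the following.

**Proposition 1.** *If $d=2$, there is $c=c(\Omega)>0$ such that every reference with $M$ particles, with any solver, satisfies*

$$\operatorname{err}(P)\ge cM^{-1/4}.$$

*If $d\ge3$ and $\gamma>0$, then likewise $\operatorname{err}(P)\ge c(\Omega,\gamma)M^{-1/(2d)-\gamma}$. For sufficiently large $M$, these bounds hold even if the supremum in (1) is restricted to events with at most $M$ particles.*

The matching upper bound follows from the duality gap method of [5, 9], combined with the midpoint rule. We include a short proof.

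**Proposition 2.** *Divide each side of $\Omega$ into $N$ equal parts, and let $P$ give equal energy to the centers of the $M=N^d$ cells. Then, with any solver, $\operatorname{err}(P)\le C(\Omega)M^{-1/(2d)}$.*

A plan is optimal exactly when it maximizes $\int x\cdot y$. Translating a reference, or dilating it by a positive factor, therefore leaves the LOT coordinates unchanged. In particular, Proposition 2 also covers the grid whose outer rows lie on $\partial\Omega$.

**Corollary 1.** *As $\varepsilon\to0$, the least number of particles in a reference with $\operatorname{err}(P)\le\varepsilon$ is $\Theta(\varepsilon^{-4})$ for $d=2$, and $\varepsilon^{-2d+o(1)}$ for $d\ge3$.*

## III. Pinning with a Finite Reference

Write $x=(x',x_d)$, and let $e$ be the vertical unit vector. Let $I$ be the segment from $-e$ to $e$. For $0<\sigma\le1/10$, let $K=\{\operatorname{dist}(x,I)<\sigma\}$ be a thin needle around it. Consider the convex function

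$$\varphi(x)=(\operatorname{dist}(x,I)-\sigma)_++q(x),\qquad q(x)=\frac\sigma4\Big(1+\frac{|x'|^2}{\sigma^2}+x_d^2\Big)^{1/2}. \tag{2}$$

Since $|\nabla q|\le1/4$, the map $\nabla\varphi$ sends $K$ into a *core* $\{|x|\le1/4\}$. It sends the exterior of $K$ into a *halo* $\{3/4\le|x|\le5/4\}$. Given a reference with no particle on $\partial K$, define

$$\mathcal E=\sum_ip_i\,\delta_{\nabla\varphi(y_i)},\qquad \tilde{\mathcal E}=\sum_ip_i\,\delta_{\nabla\varphi(y_i)+te\mathbf 1_K(y_i)} . \tag{3}$$

The second event is the first with its core translated by $te$.

Suppose that $d=2$ and that $P$ is close to $\mathcal R$. Under the translation, the region of $\Omega$ sent to the core changes by an area of order at least $t$. Energy from this area jumps between core and halo, so

$$W_{2,\mathcal R}(\mathcal E,\tilde{\mathcal E})^2\ge c_1t . \tag{4}$$

A moving interface of this kind also underlies the square root examples of [3, 11].

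A finite reference can absorb the translation in another way. Given $\theta>0$, we choose the vertical direction so that all but a fraction $\theta$ of its energy lies on $O(\sqrt M)$ Lipschitz graphs. Inside $K$, we add to $\varphi$ a staircase that has vertical slope $t$ in a thin layer around each graph and is flat between the layers. Most particles see a uniform vertical tilt. Yet the staircase has so little height that it can be cut off inside $K$, and the interface need not move. Its horizontal slopes do little harm, because $q$ is strongly curved across the needle. The sum stays convex for $t$ up to order $M^{-1/2}$, and we obtain

$$LOT_P(\mathcal E,\tilde{\mathcal E})^2\le C_1\sqrt\theta\,t . \tag{5}$$

The constants $c_1$ and $C_1$ do not depend on $\theta$. For small $\theta$, the two distances therefore differ by order $\sqrt t\sim M^{-1/4}$. The Appendix proves these estimates. It also removes the assumption that $P$ is close to $\mathcal R$, by showing that accuracy forces this, up to translation and dilation.

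## IV. Comparison with Other Euclidean Embeddings

A reference with $M$ particles produces $dM$ coordinates. Standard entropy and random projection estimates show that this many coordinates could represent $W_{2,\mathcal R}$ far more accurately.

**Proposition 3.** *For each $n\ge2$ there is a map $\Psi$ from events to $\mathbb R^n$ such that, for all events,*

$$\Big|\,|\Psi(\mathcal E)-\Psi(\tilde{\mathcal E})|-W_{2,\mathcal R}(\mathcal E,\tilde{\mathcal E})\Big|\le C(\Omega)\begin{cases}n^{-1/2}\log n,&d=2,\\ n^{-1/d},&d\ge3.\end{cases}$$

In the plane, accuracy $\varepsilon$ is thus possible with $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ coordinates, while LOT needs order $\varepsilon^{-4}$. The map $\Psi$ is built from an exponentially large net, and we do not propose it as an algorithm.

## V. Conclusion

We have determined the best uniform rate for the convergence theorem of [2]. In the plane it is $M^{-1/4}$, and the grid used there is optimal up to a constant among all references.

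This is a worst-case statement about the approximation of $W_{2,\mathcal R}$. It does not limit tagging performance on a given sample. It also does not bound the error relative to $W_2$, for which the events (3) are at distance at most $t$. The constant in Proposition 1 comes from a compactness argument and is not explicit.

Two questions remain. One is whether the loss $M^{-\gamma}$ can be removed for $d\ge3$. The other is whether a designed reference can beat the grid when events have far fewer particles than the reference.

## Appendix: From Finite References to Sharp Rates

Translating and dilating $\Omega$ only rescales the error. We may therefore assume that $\Omega$ contains the ball $B_4$, where $B_s$ has radius $s$ and center $0$. Unless stated otherwise, $c$ and $C$ depend only on $\Omega$.

For a convex function $\psi$, the Fenchel gap is

$$g_\psi(y,x)=\psi(y)+\psi^*(x)-x\cdot y=\sup_v\{x\cdot v-\psi(y+v)+\psi(y)\}\ge0 . \tag{A1}$$

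Among couplings with given marginals, optimal plans minimize the integral of $g_\psi$.

### 1. Accurate references are nearly uniform

**Lemma 1.** *If $\operatorname{err}(P_k)\to0$, then, after translating and dilating each $P_k$, we have $P_k\to\mathcal R$ weakly.*

*Proof.* The event $\delta_0$ has $z=0$ and $T=0$. By polarization, uniformly over events,

$$\langle z^{\mathcal E},z^{\mathcal F}\rangle_{L^2(P_k)}-\langle T^{\mathcal E},T^{\mathcal F}\rangle_{L^2(\mathcal R)}\to0. \tag{A2}$$

Choose events $\mathcal F_k\to\mathcal R$, so that $\|T^{\mathcal F_k}-\mathrm{id}\|_{L^2(\mathcal R)}=W_2(\mathcal R,\mathcal F_k)\to0$. Let $(Y,X)$ be distributed according to the selected plan from $P_k$ to $\mathcal F_k$. Let $(\bar Y,\bar X)$ be an independent copy.

Fix a unit vector $v$ and a level $\tau$ with $a=\mathcal R(x\cdot v>\tau)\in(0,1)$. The event $a\delta_v+(1-a)\delta_0$ has optimal map $v\mathbf 1_{x\cdot v>\tau}$. Its LOT coordinates are $\chi(y)v$, where $0\le\chi\le1$ and $\mathbb E\chi(Y)=a$. By (A2),

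$$\mathbb E[\chi(Y)(X\cdot v-\tau)]\to\int(x\cdot v-\tau)_+\,d\mathcal R .$$

The quantity $\mathbb E(X\cdot v-\tau)_+$ has the same limit. Subtracting gives

$$\mathbb E\big[\,|\mathbf 1_{X\cdot v>\tau}-\chi(Y)|\,|X\cdot v-\tau|\,\big]\to0 .$$

The limiting law of $X\cdot v$ has no atoms, so $\chi(Y)-\mathbf 1_{X\cdot v>\tau}\to0$ in probability.

Optimal plans have monotone support. Hence $\chi(Y)>\chi(\bar Y)$ implies that $Y\ne\bar Y$ and $(Y-\bar Y)\cdot v\ge0$. Apply this to finer and finer finite sets of levels $\tau$. For each fixed $v$, it follows that, with probability tending to one,

$$(X-\bar X)\cdot v>0\ \Longrightarrow\ Y\neq\bar Y\ \text{ and }\ (Y-\bar Y)\cdot v\ge0. \tag{A3}$$

Put $\operatorname{dir}(u)=u/|u|$ and $\operatorname{dir}(0)=0$. If two unit vectors are at distance $\eta>0$, their inner products with their normalized difference are $\eta/2$ and $-\eta/2$. Applying (A3) on finer and finer finite nets of the sphere thus gives

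$$\Delta=|\operatorname{dir}(Y-\bar Y)-\operatorname{dir}(X-\bar X)|\to0$$

in probability, and so in mean.

Fix two disjoint closed balls in $\Omega$. Each has $\mathcal F_k$-measure bounded below for large $k$. By averaging, the plan has two atoms $(y^1,x^1)$ and $(y^2,x^2)$, with $x^1$ and $x^2$ in the respective balls, such that:

- the value of $\Delta$ between these two atoms tends to zero;
- the mean of $\Delta$ between either atom and $(Y,X)$ tends to zero.

In particular, $y^1\ne y^2$ for large $k$. Translate and dilate $P_k$ so that $y^1=x^1$ and $|y^2-y^1|=|x^2-x^1|$. Directions are unchanged, and $y^2-x^2\to0$.

A point is determined by its directions from two anchors, provided these directions are not parallel. The dependence is uniformly continuous near points of $\Omega$ that stay away from the line through the anchors. The probability that $X$ lies within $\eta$ of this line is at most $C\eta+o(1)$. Hence $Y-X\to0$ in probability, which proves the claim. ∎

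### 2. Covering a reference by layers

Set $\alpha=1/2$ if $d=2$. If $d\ge3$, set $\alpha=1/d+2\gamma$, where we may assume $\gamma<1/4$. In both cases $\alpha<1$. The passage from chains to Lipschitz graphs, and from graphs to a staircase, follows [14].

For $d\ge3$ we use Guth's multilinear Kakeya inequality for Lipschitz curves [15, Theorem 7]. It provides $\delta_0>0$, depending on $d$ and $\gamma$, with the following property. For $j=1,\dots,d$, take $N_j$ curves that are $\delta_0$-Lipschitz graphs over the $j$th axis. Let $\mathbf 1_{j,a}$ be the indicators of their unit neighborhoods. Then, on any cube of side $s\ge1$,

$$\int\prod_{j=1}^d\Big(\sum_{a=1}^{N_j}\mathbf 1_{j,a}\Big)^{\frac1{d-1}}\le C_{d,\gamma}\,s^\gamma\prod_{j=1}^dN_j^{\frac1{d-1}} . \tag{A4}$$

**Lemma 2.** *Given $\theta\in(0,1)$, there are constants $\Lambda,C_\theta\ge1$ and a finite set of unit vectors, depending only on $d,\gamma,\theta$, with the following property. For every reference with $M$ particles, one of these vectors can be taken as vertical so that the particles in $B_4$, apart from an exceptional set of energy at most $\theta$, lie within vertical distance $C_\theta/M$ of the union of $L=\lceil C_\theta M^\alpha\rceil$ graphs of $\Lambda$-Lipschitz functions $\mathbb R^{d-1}\to\mathbb R$.*

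*Proof.* Constants in this proof depend on $d,\gamma,\theta$. Choose $J\ge d/\theta$ unit vectors $e_j$, any $d$ of which are linearly independent. Each cone

$$\Gamma_j=\{v:\ v\cdot e_j\ge\Lambda|v-(v\cdot e_j)e_j|\}$$

defines a partial order on $\mathbb R^d$. We call its chains $j$-chains.

Let $S$ be the set of particles in $B_4$. If $d\ge3$, first round them to the lattice $M^{-1}\mathbb Z^d$, adding the energies of particles that merge. We will give each point of $S$ at most $d-1$ labels from $\{1,\dots,J\}$, so that the points without label $j$ contain no $j$-chain longer than $CM^\alpha$.

This suffices. Some label $j$ is carried by energy at most $(d-1)/J\le\theta$. By Mirsky's theorem [16], a finite ordered set with no chain longer than $L$ is a union of $L$ antichains. Each antichain lies on a $\Lambda$-Lipschitz graph over $e_j^\perp$, by Lipschitz extension. Undoing the rounding changes vertical distances by at most $(1+\Lambda)\sqrt d/M$.

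*The case $d=2$.* Take $\Lambda$ so large that the double cones $\Gamma_j\cup-\Gamma_j$ meet only at $0$. Chains of different types then share at most one point.

As long as the remaining points contain a $j$-chain with more than $\sqrt M$ points, for some $j$, remove that chain and label its points $j$. At most $\sqrt M$ chains are removed. A $j$-chain among the points not labeled $j$ contains at most $\sqrt M$ unremoved points, and at most one point of each removed chain. Its length is at most $2\sqrt M$.

*The case $d\ge3$.* For each $d$-tuple of the $e_j$, consider the linear map sending it to the standard basis. Take $\Lambda$ so large that these maps send the corresponding chains into $\delta_0$-Lipschitz graphs over the axes. Let $\ell=C'M^{1/d+\gamma}$, with $C'$ to be chosen.

Suppose that $m\le M$ points are still to be processed. For each $j$ separately, choose among them a maximal disjoint family of $j$-chains longer than $\ell$, and call its union $S_j$. Each family has at most $m/\ell$ chains.

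Fix a $d$-tuple, apply its linear map, and dilate by a constant times $M$ so that the unit balls around the points are disjoint. These balls lie in a cube of side $CM$. Each point belonging to all $d$ of the corresponding sets $S_j$ contributes at least $|B_1|$ to the left side of (A4). Summing over tuples, the number of points in at least $d$ of the $S_j$ is at most

$$CM^\gamma(m/\ell)^{d/(d-1)}\le m/2,$$

provided $C'$ is large. Keep these points for the next round. Give every other point the labels $j$ for which it lies in $S_j$.

There are at most $1+\log_2M$ rounds. By maximality, the points settled in one round without label $j$ contain no $j$-chain longer than $\ell$. The total length is at most $\ell(1+\log_2M)\le CM^\alpha$. ∎

**Lemma 3.** *Given $L$ graphs of $\Lambda$-Lipschitz functions, with $\Lambda\ge1$, and given $\beta>0$, there is a smooth function $\omega$ on $\mathbb R^d$ with*

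$$0\le\omega\le\beta,\qquad0\le\partial_d\omega\le1,\qquad|\nabla'\omega|\le\Lambda,\qquad\|D^2\omega\|\le C\Lambda^2L/\beta,$$

*such that $\partial_d\omega=1$ within vertical distance $\beta/(4L)$ of each graph. Here $\nabla'$ is the gradient in $x'$.*

*Proof.* Put $\rho=\beta/(2L)$. Sort the functions pointwise, so that $f_1\le\dots\le f_L$. Define $h_1=f_1$ and $h_l=\max(f_l,h_{l-1}+2\rho)$. All these functions are $\Lambda$-Lipschitz, and the slabs $\{|x_d-h_l(x')|\le\rho\}$ have disjoint interiors.

By induction on $l$, the first $l$ slabs cover $\{f_l-\rho\le x_d\le h_l+\rho\}$. Their union thus contains every point within vertical distance $\rho$ of an original graph. Let

$$\omega_0(x)=\sum_l\min\{(x_d-h_l(x')+\rho)_+,\,2\rho\}.$$

Then $0\le\omega_0\le\beta$. Almost everywhere, $|\nabla'\omega_0|\le\Lambda$ and $\partial_d\omega_0$ is the indicator of the union of the slabs. This union contains the ball of radius $\rho/(4\Lambda)$ around any point within vertical distance $\rho/2$ of a graph. Mollifying $\omega_0$ at that radius gives $\omega$. ∎

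### 3. The lower bound

The next lemma controls the LOT coordinates for any solver. Let $\Sigma_r=\{\operatorname{dist}(y,\partial K)\le r\}$.

**Lemma 4.** *Let $\psi$ be convex and $2$-Lipschitz, with $\nabla\psi$ being $H$-Lipschitz on every closed ball disjoint from $\partial K$. Suppose $P(\partial K)=0$. Let $\mathcal F=\sum_ip_i\delta_{x_i}$ with $|x_i|\le2$, and let $G=\sum_ip_i\,g_\psi(y_i,x_i)$. Then, for all $r>0$,*

$$\|z^{\mathcal F}-\nabla\psi\|_{L^2(P)}^2\le16P(\Sigma_r)+H^2r^2+8G/r .$$

*Proof.* Let $(y,x)$ lie in the support of the selected plan, and put $u=x-\nabla\psi(y)$, so that $|u|\le4$. Suppose $y\notin\Sigma_r$ and $|u|>Hr$. Taking $v=ru/|u|$ in (A1) gives

$$g_\psi(y,x)\ge r|u|-Hr^2/2\ge r|u|/2\ge r|u|^2/8 .$$

In all cases, therefore, $|u|^2\le16\,\mathbf 1_{\Sigma_r}(y)+H^2r^2+8g_\psi(y,x)/r$. The integral of $g_\psi$ under an optimal plan is at most $G$. Integrate and apply Jensen's inequality. ∎

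*Proof of Proposition 1.* If the bound fails, there are references $P_k$ with $M_k$ particles such that

$$M_k^{\alpha/2}\operatorname{err}(P_k)\to0. \tag{A5}$$

By Lemma 1, we may assume $P_k\to\mathcal R$ weakly. In particular, $M_k\to\infty$.

Fix $\theta\in(0,1)$, to be chosen at the end. The constants $c,C$ will not depend on $\theta$. Those implicit in $O(\cdot)$ may depend on $\theta$ and $\gamma$, but not on $k$. We take $k$ large and usually omit it from the notation.

*Step 1: choosing the events.* Apply Lemma 2. Along a subsequence the vertical vector $e$ is constant, and we use orthonormal coordinates adapted to it. Set $\sigma=\sqrt\theta/(10\Lambda)$, and define $K,q,\varphi$ as in Section III.

The Hessian of $(1+|u|^2)^{1/2}$ is at least $(1+|u|^2)^{-3/2}$ times the identity. Hence, within distance $\sigma$ of $K$,

$$D^2q\ge c_0Q,\qquad Q=\operatorname{diag}(\sigma^{-1},\dots,\sigma^{-1},\sigma),\qquad c_0=1/108. \tag{A6}$$

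Fix a cutoff $\zeta\in C_c^\infty(K)$ with $0\le\zeta\le1$, such that $K_1=K\cap\{\zeta<1\}$ has volume at most $\theta|K|$. Apply Lemma 3 with $\beta=1/\|\nabla\zeta\|_\infty$. Since $L=o(M)$, we have $\partial_d\omega=1$ at every nonexceptional particle in $B_4$.

For any $a\in B_1$, the function $b=\zeta\,\omega(\cdot+a)$ satisfies $\|D^2b\|\le C_*L$, with $C_*$ independent of $k$ and $a$. Set

$$t=\frac{c_0\sigma}{2C_*L},\qquad r=\sqrt\theta\,t . \tag{A7}$$

For a finite measure $\mu$ and a Borel set $U$, the average of $\mu(a+U)$ over $a\in B_1$ is at most $\mu(\mathbb R^d)|U|/|B_1|$. Moreover, $|K|\le C\sigma^{d-1}$ and $|\Sigma_r|\le C\sigma^{d-2}r$. By Markov's inequality we can choose $a=a_k$ so that, after translating $P$ and its exceptional set $\mathcal B$ by $-a$,

$$P(K)\le C\sigma^{d-1},\qquad P(K_1)+P(K\cap\mathcal B)\le C\theta\sigma^{d-1},\qquad P(\Sigma_r)\le C\sigma^{d-2}r, \tag{A8}$$

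and $P(\partial K)=0$.

Along a subsequence, $a_k$ converges. The translated references then converge to a translate of $\mathcal R$ whose support contains $B_3$. Translating $\mathcal R$ does not change $W_{2,\mathcal R}$, so we continue to call this measure $\mathcal R$. Define $\mathcal E$ and $\tilde{\mathcal E}$ by (3). Since $t<1/8$, both are supported in $B_2\subset\Omega$.

*Step 2: the LOT distance is small.* Let $\psi=\varphi+tb$. By (A6) and (A7), we have $D^2(q+tb)\ge c_0Q/2$ within distance $\sigma$ of $K$. Since $b$ is supported in $K$, the function $\psi$ is convex. By the choice of $\beta$,

$$|\nabla'b|\le2\Lambda,\qquad|1-\partial_db|\le2 .$$

Furthermore, $\partial_db=1$ at every particle of $K\setminus(K_1\cup\mathcal B)$.

We bound the gap $G$ for $\psi$ and the particles $\tilde x_i$ of $\tilde{\mathcal E}$. If $y_i\notin K$, then $\tilde x_i=\nabla\psi(y_i)$ and the gap vanishes. If $y_i\in K$, then $\tilde x_i=\nabla\psi(y_i)+t\xi_i$, where $\xi_i=e-\nabla b(y_i)$. For $|v|\le\sigma$, the expression in braces in (A1) is then at most

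$$t\,\xi_i\cdot v-\tfrac{c_0}4\,v\cdot Qv .$$

That expression is concave in $v$ and vanishes at $0$. For small $t$, it is negative on $|v|=\sigma$. Its supremum is therefore attained in $|v|\le\sigma$, and

$$g_\psi(y_i,\tilde x_i)\le\frac{t^2}{c_0}\,\xi_i\cdot Q^{-1}\xi_i=\frac{t^2}{c_0}\Big(\sigma|\nabla'b(y_i)|^2+\sigma^{-1}\big(1-\partial_db(y_i)\big)^2\Big).$$

Summing with (A8) gives

$$G\le Ct^2\sigma^{d-2}(\Lambda^2\sigma^2+\theta)\le C\theta\sigma^{d-2}t^2 .$$

Outside $K$, the gradient of $\operatorname{dist}(\cdot,I)$ is $\sigma^{-1}$-Lipschitz. Thus $\varphi$ and $\psi$ satisfy the hypotheses of Lemma 4 with $H=O(1)$. Apply the lemma to $(\psi,\tilde{\mathcal E})$, and to $(\varphi,\mathcal E)$, whose gap is zero. Since $|\nabla\psi-\nabla\varphi|=O(t)$,

$$LOT_P(\mathcal E,\tilde{\mathcal E})^2\le C\sqrt\theta\,\sigma^{d-2}t+O(t^2)\le C_1\sqrt\theta\,\sigma^{d-2}t \tag{A9}$$

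for large $k$, where $C_1$ does not depend on $\theta$.

*Step 3: the transport distance is large.* Write $T=T^{\mathcal E}$ and $\tilde T=T^{\tilde{\mathcal E}}$. Let $A=\{|T|<1/2\}$ and $\tilde A=\{|\tilde T|<1/2\}$ be the regions sent to the cores. Then

$$W_{2,\mathcal R}(\mathcal E,\tilde{\mathcal E})^2\ge(3/8)^2\,\mathcal R(A\triangle\tilde A). \tag{A10}$$

Fix a smooth divergence-free field $V=(V',V_d)$, compactly supported in $\{|u'|<2,\ |u_d|<1\}$, with $\int_{|u'|<1}V_d\,du=1$. For example, take $V=(-\partial_dF,0,\dots,0,\partial_1F)$, where $F=u_1\eta_1(u')\eta_2(u_d)$. Here $\eta_1$ and $\eta_2$ are cutoffs, $\eta_1=1$ on the unit ball, and $\eta_2$ is suitably normalized. Define

$$w(y)=\big(V'(u),\ \sigma^{-1}V_d(u)\big),\qquad u=(y'/\sigma,\ y_d).$$

This field is divergence-free and compactly supported in $B_3$, so its flow $\Phi_s$ preserves $\mathcal R$.

Under $\mathcal R$, the map $T+te\mathbf 1_A$ has law $\tilde{\mathcal E}$, and $\tilde T-te\mathbf 1_{\tilde A}$ has law $\mathcal E$. Optimality of $\tilde T$ and of $T$ gives

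$$\int y\cdot\tilde T\,d\mathcal R\ge\int\Phi_s\cdot(T+te\mathbf 1_A)\,d\mathcal R,\qquad\int y\cdot T\,d\mathcal R\ge\int y\cdot(\tilde T-te\mathbf 1_{\tilde A})\,d\mathcal R .$$

Adding these inequalities,

$$t\int(\mathbf 1_{\tilde A}-\mathbf 1_A)\,y_d\,d\mathcal R\ge\int(\Phi_s(y)-y)\cdot(T+te\mathbf 1_A)\,d\mathcal R .$$

Now $\Phi_s(y)-y=sw+\frac{s^2}2(w\cdot\nabla)w+O(s^3)$. Also $\int w\cdot T\,d\mathcal R=0$, because $T$ is a gradient. Taking $s=\kappa t$ for a fixed $\kappa>0$, we obtain

$$\frac{\operatorname{diam}\Omega}{t}\,\mathcal R(A\triangle\tilde A)\ge\kappa\int_Aw_d\,d\mathcal R+\frac{\kappa^2}2\int T\cdot(w\cdot\nabla)w\,d\mathcal R+O(t). \tag{A11}$$

The map $\nabla\varphi$ is bounded, and continuous off a null set. Hence $\mathcal E\to(\nabla\varphi)_\#\mathcal R$ in $W_2$ as $k\to\infty$. The bound $W_{2,\mathcal R}\le CW_2^{2/15}$ holds for all probability measures on $\Omega$ [3], so $T\to\nabla\varphi$ in $L^2(\mathcal R)$. It follows that $\mathcal R(A\triangle K)\to0$. In the limit, we may therefore replace $A$ by $K$ and $T$ by $\nabla\varphi$ on the right of (A11).

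By scaling, $\int_Kw_d\,dy=\sigma^{d-2}$. The horizontal components of $(w\cdot\nabla)w$ are bounded by $C\sigma^{-1}$, and the vertical component by $C\sigma^{-2}$. The support of $w$ has volume at most $C\sigma^{d-1}$. On this support $\operatorname{dist}(y,I)=|y'|$, so $|\partial_d\varphi|=|\partial_dq|\le\sigma/4$, while $|\nabla\varphi|\le5/4$. The limit of the right side of (A11) is thus at least

$$|\Omega|^{-1}\sigma^{d-2}(\kappa-C\kappa^2).$$

Choose $\kappa=1/(2C)$. Together with (A10), this gives, for large $k$,

$$W_{2,\mathcal R}(\mathcal E,\tilde{\mathcal E})^2\ge c_1\sigma^{d-2}t, \tag{A12}$$

where $c_1>0$ does not depend on $\theta$.

*Step 4: conclusion.* Choose $\theta$ so that $C_1\sqrt\theta\le c_1/4$. By (A9) and (A12),

$$\operatorname{err}(P_k)\ge\tfrac12\big(c_1\sigma^{d-2}t\big)^{1/2}.$$

By (A7), $t$ is at least a fixed multiple of $M_k^{-\alpha}$. This contradicts (A5).

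If the last assertion of the proposition fails, then (A5) holds for the restricted error along a sequence with $M_k\to\infty$. The events $\mathcal F_k$ in Lemma 1 can then be chosen with at most $M_k$ particles. Every other event used above also has at most $M_k$ particles, so the same contradiction follows. ∎

### 4. The upper bounds

*Proof of Proposition 2.* Let $\mathcal C(\mu)$ be the maximum of $\int x\cdot y$ over couplings of $\mu$ and $\mathcal E$. By Kantorovich duality,

$$\mathcal C(\mu)=\min_\phi\Big(\int\phi\,d\mu+\int\phi^*\,d\mathcal E\Big).$$

A minimizer can be taken to be a maximum of affine functions with slopes in $\Omega$. It is then convex and $C$-Lipschitz on $\mathbb R^d$. Let $\phi$ and $\phi_P$ be such minimizers for $\mathcal R$ and $P$.

For a convex function on an interval of length $h$, the average exceeds the midpoint value by at most $h/4$ times the increase in slope. Sum this over cells, one coordinate at a time. The result is $\int\phi_P\,d(\mathcal R-P)\le CN^{-2}$, and hence $\mathcal C(\mathcal R)-\mathcal C(P)\le CN^{-2}$.

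In the selected plan from $P$, spread each particle uniformly over its cell, independently of its destination. This gives a coupling $\pi$ of $\mathcal R$ and $\mathcal E$. Each particle is the centroid of its cell, so $\int x\cdot y\,d\pi=\mathcal C(P)$. Therefore $\int g_\phi\,d\pi\le CN^{-2}$.

Let $v$ have length $1/N$ and be parallel to a side of $\Omega$. By (A1) and convexity, for almost every $y$,

$$|(x-\nabla\phi(y))\cdot v|\le g_\phi(y,x)+\big[\phi(y+v)+\phi(y-v)-2\phi(y)\big].$$

The integral of the bracket telescopes along lines parallel to $v$, and is at most $CN^{-2}$. Thus $\int|x-T^{\mathcal E}(y)|\,d\pi\le C/N$.

Regard $z^{\mathcal E}$ as a function that is constant on cells. Boundedness and Jensen's inequality give $\|z^{\mathcal E}-T^{\mathcal E}\|^2_{L^2(\mathcal R)}\le C/N$. The same holds for $\tilde{\mathcal E}$, and the triangle inequality completes the proof. ∎

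Corollary 1 follows at once from Propositions 1 and 2.

*Proof of Proposition 3.* Normalize the potentials $\phi$ above by $\phi(0)=0$. They are convex, uniformly bounded and uniformly Lipschitz on $\Omega$. By Bronshtein's theorem [17], such a class can be covered by $\exp(C\eta^{-d/2})$ balls of radius $\eta$ in the supremum norm.

Let $u$ be a difference of two potentials. On each segment parallel to a side of $\Omega$, its derivative is uniformly bounded and has uniformly bounded variation. Integration by parts gives $\|\nabla u\|_{L^2(\mathcal R)}^2\le C\|u\|_\infty$. The maps $T^{\mathcal E}$ can therefore be covered by $\exp(Cs^{-d})$ balls of radius $s$ in $L^2(\mathcal R)$.

Put $\varepsilon=n^{-1/d}$, and choose among these maps an $\varepsilon$-net $\mathcal N$ of size at most $\exp(C\varepsilon^{-d})$. By Dudley's inequality [18, Theorem 8.1.3], the Gaussian width of $\mathcal N-\mathcal N$ is at most

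$$\lambda=C\int_0^{\operatorname{diam}\Omega}\max(s,\varepsilon)^{-d/2}\,ds .$$

The matrix deviation inequality [18, Theorem 9.1.1] then gives a linear map from the span of $\mathcal N$ to $\mathbb R^n$ that changes all distances in $\mathcal N$ by at most $C\lambda/\sqrt n$.

Let $\Psi(\mathcal E)$ be the image of a net point nearest to $T^{\mathcal E}$. The error is at most $2\varepsilon+C\lambda/\sqrt n$. Finally, $\lambda\le C\log n$ for $d=2$, and $\lambda\le Cn^{1/2-1/d}$ for $d\ge3$. ∎
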